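# Same Function Class, Slower Posterior: Worst-Case Rates of Two-Branch Regressors with Polynomial Features and Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrabian and Mazloum (2026) study a two-branch routed regressor whose function class is that of quadratic regression. On linear truth, a Gaussian prior on its weights adds $\log\log n$ to the log evidence and leaves the contraction rate at $n^{-1/2}$. We determine how slow contraction can be, uniformly over a ball of truths, when the same architecture may use polynomial gate and expert features. For every $k\ge2$ and $L\ge30(k+1)$, we construct a two-branch regressor that represents exactly the polynomials of degree at most $L$. Under any fixed centered nondegenerate Gaussian prior, its worst-case contraction rate is exactly $n^{-1/(3\cdot2^k-2)}$. At the least favorable truths, its log Bayes factor against ordinary polynomial regression is negative and of order $n^{1-2/(3\cdot2^k-2)}$. These truths depend on $n$: at each fixed truth the rate is $\sqrt{\log n/n}$ or better. A converse bound shows that the slowest rate among such regressors of degree $L$ is $n^{-2^{-\Theta(L)}}$. The construction rests on a quantitative failure of the open mapping principle for surjective bilinear maps.

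## 1 Introduction

When a parameterization leaves the function class unchanged, it affects Bayesian inference only through the prior that it induces on functions. Mehrabian and Mazloum (2026) compute this effect for two linear experts joined by an affine gate. The induced prior on quadratics has a logarithmic singularity. On linear truth, the singularity improves the evidence slightly and costs nothing in contraction rate.

We ask how far this favorable picture extends. We keep the scalar input, the two branches, the gate that is affine in its weights, and the Gaussian prior. We also keep the requirement that the function class be exactly that of polynomial regression. The gate and the experts may now use other polynomial features, and we measure contraction uniformly over a ball of truths. Least squares attains $n^{-1/2}$ in this sense.

Under these conditions routing can make the exponent of the rate exponentially small in the degree. Every polynomial has a representation, but the representations of a bounded set of polynomials need not be bounded. A Gaussian prior gives large weights exponentially small mass, so the posterior can prefer an inaccurate function with small weights to an accurate function with large ones.

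**Contributions.**

- **Geometry of the routing map.** We construct surjective real bilinear maps in dimension $O(k)$ for which approximating a bounded target within $\varepsilon$ can require $\|u\|\|v\|\asymp\varepsilon^{-(3\cdot2^{k-1}-2)}$ (Theorem 4.1). We realize them inside two-branch regressors whose function class is exactly polynomial regression (Proposition 4.2).
- **Extremal exponents.** We compute the weight cost of these regressors and bound the cost of every surjective polynomial parameterization. For two-branch regressors, both exponents are exponential in the degree (Theorems 5.1 and 5.2).
- **Contraction and model selection.** When the cost is unbounded, its exponent gives the exact worst-case orders of the contraction rate and the log Bayes factor under a Gaussian prior (Theorems 6.1 and 6.2). This yields the extremal rate $n^{-2^{-\Theta(L)}}$ (Theorem 6.4).

**Scope.** The features in our examples are constructed for the purpose. The original affine model has no polynomial slowdown, and our results are consistent with all of its fixed-truth asymptotics. The model and the prior are held fixed as $n\to\infty$, and constants may depend on both.

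## 2 Related Work

Singular learning theory describes Bayesian asymptotics at a fixed truth through the real log canonical threshold and its multiplicity (Watanabe, 2009). Recent computations cover deep linear networks (Lehalleur and Rimányi, 2024), polynomial networks (Graziani, 2026), and the routed model that motivates this paper. Watanabe and Amari (2003) study truths that approach a singularity as $n$ grows. Glazer et al. (2022) study the integrability of pushforwards of compactly supported measures. The effect studied here comes from weights that leave every compact set.

Diverging weights are familiar when a function class is not closed, as for tensors of bounded rank (de Silva and Lim, 2008) and networks of fixed size (Petersen et al., 2021). Our function class is a vector space, and each of its elements is represented exactly.

The closest mathematical precedent is the failure of the open mapping principle for bilinear maps. Cohen (1974) found a continuous bilinear surjection that is not open at the origin, and Horowitz (1975) gave a finite-dimensional example. Like Horowitz, we obtain surjectivity by treating degenerate targets with a separate family of preimages. We need two further properties: the obstruction must survive approximation with an exponentially large exponent, and the map must be realizable by a two-branch regressor. We know of no earlier construction with these properties.

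Several tools are standard. Repeated squaring is the usual source of exponential Łojasiewicz exponents (see Kollár, 1999). Degree bounds for orders of approximation appear in the theory of border rank (Lehmkuhl and Lickteig, 1989). The passage from weight cost to contraction uses the prior-mass method of Ghosal et al. (2000) and the lower-bound argument of Castillo (2008). The cost itself is a nonlinear analogue of the approximation term in the concentration function of van der Vaart and van Zanten (2008).

## 3 Setup

Let $\mathcal P_j$ denote the real polynomials of degree at most $j$.

**Definition 3.1 (Two-branch regressor with polynomial features).** Fix finite-dimensional spaces $\mathcal A$ and $\mathcal B$ of polynomials. The parameter is $\theta=(r,e_1,e_2)\in\mathcal A\times\mathcal B\times\mathcal B$, written in fixed bases. The gate is $g=\frac12+r$, and the output is

$$\Phi(\theta)=ge_1+(1-g)e_2=s+r\delta,\qquad s=\frac{e_1+e_2}2,\quad\delta=e_1-e_2. \tag{1}$$

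The regressor *represents exactly* $\mathcal P_L$ if the image of $\Phi$ equals $\mathcal P_L$.

The model of Mehrabian and Mazloum has $\mathcal A=\mathbb Rx$, $\mathcal B=\mathcal P_1$ and $L=2$. As in that model, the gate is not restricted to $[0,1]$.

More generally, a *polynomial parameterization* is a surjective polynomial map $\Phi:\mathbb R^m\to\mathcal P_L$. We put $D=L+1$ and give $\mathcal P_L$ the $L^2(\mathcal N(0,1))$ norm. The data are

$$y_i=q(x_i)+\eta_i,\qquad x_i\sim\mathcal N(0,1),\qquad\eta_i\sim\mathcal N(0,\sigma^2),\qquad q\in\mathcal P_L,$$

with all $x_i,\eta_i$ independent and $\sigma^2$ known. Unless stated otherwise, $\theta$ has a fixed centered nondegenerate Gaussian prior. We write $\Pi_n$ for the posterior of $p=\Phi(\theta)$.

**Worst-case contraction.** Let $K\subset\mathcal P_L$ be nonempty, compact and semialgebraic. The posterior *contracts uniformly on $K$ at rate* $\varepsilon_n$ if, for some constant $C$,

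$$\sup_{q\in K}\mathbb E_q\,\Pi_n\big(\|p-q\|>C\varepsilon_n\big)\to0. \tag{2}$$

The rate is *exact* if, in addition, there are $c>0$ and $q_n\in K$ such that

$$\mathbb E_{q_n}\Pi_n\big(\|p-q_n\|\le c\varepsilon_n\big)\to0. \tag{3}$$

**Weight cost.** Define

$$W_K(\varepsilon)=\sup_{q\in K}\ \min\big\{\|\theta\|^2:\|\Phi(\theta)-q\|\le\varepsilon\big\}.$$

**Proposition 3.2 (Cost exponent).** *As $\varepsilon\to0$, either $W_K$ stays bounded or $W_K(\varepsilon)\asymp\varepsilon^{-M}$ for a rational $M>0$.*

*Proof.* Preimages of a finite $\varepsilon$-net of $K$ show that $W_K(\varepsilon)$ is finite. The function is nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function that is positive near $0^+$ is asymptotic to a constant times a rational power (Bochnak et al., 1998). □

We call $M$ the *cost exponent* and set $M=0$ in the bounded case. It does not depend on the choice of norms. When no set is named, $K$ is the unit ball. For a two-branch regressor, scaling the experts shows that all balls centered at zero have the same exponent.

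If one fixed gate already produces the whole function class, then $\Phi$ has an affine right inverse and $M=0$. This covers the original affine model, with $r=x$.

## 4 Geometry of the Routing Map

The nonlinear part of (1) is bilinear. For a surjective real bilinear map $T:U\times V\to O$ between Euclidean spaces, put

$$W_T(\varepsilon)=\sup_{\|y\|\le1}\ \inf\big\{\|u\|\|v\|:\|T(u,v)-y\|\le\varepsilon\big\}.$$

We now define the maps used in the construction. Regard $\mathbb C$ as a real vector space, and give polynomials in an auxiliary variable $t$ the Euclidean norm of their coefficients. Let

$$u=(X,\zeta,w_1,\dots,w_k)\in U_k=\mathcal P_2\times\mathbb C^{k+1},$$

$$v=(Q,z_1,z_1',\dots,z_k,z_k')\in V_k=\mathcal P_2\times\mathbb C^{2k}.$$

Write $\tau(X_0+X_1t+X_2t^2)=X_0+X_2$, and define the real-linear forms

$$\gamma=\tau(X)+i\operatorname{Re}\zeta,\qquad\psi=Q(0)+iQ(1),\qquad\chi=Q(0)+iQ(-1).$$

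With $w_0=\gamma$ and $O_k=\mathcal P_4\times\mathbb C^{3k+1}$, set

$$T_k(u,v)=\Big(XQ,\ \ \zeta\chi,\ \ \big(\gamma z_j,\ \ \gamma z_j'-w_{j-1}z_j,\ \ w_j\psi-w_{j-1}z_j'\big)_{j=1}^k\Big). \tag{4}$$

**Theorem 4.1 (Bilinear surjections with exponentially large exponent).** *For $k\ge2$, the real bilinear map $T_k:U_k\times V_k\to O_k$ is surjective, and*

$$W_{T_k}(\varepsilon)\asymp\varepsilon^{-(3\cdot2^{k-1}-2)}\qquad(\varepsilon\to0).$$

**Intuition.** The first two outputs in (4) can always be matched with $\gamma\psi\ne0$. The other equations are then triangular, which gives surjectivity. However, when the first two outputs lie within $\varepsilon/2$ of $(\varepsilon,0)$, every solution has $|\gamma\psi|\lesssim\varepsilon$. Each later block squares $w_{j-1}/\gamma$ and divides it by this small number.

To transfer this example to regression, we isolate one algebraic property. We say that $T$ has *commutator form* if $V$ and $O$ can be identified with finite products of copies of $\mathbb R$ and $\mathbb C$ so that, with coordinatewise multiplication,

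$$T(u,v)=\beta(u)\cdot Sv-S\big(\alpha(u)\cdot v\big) \tag{5}$$

for real-linear maps $\alpha:U\to V$, $\beta:U\to O$ and $S:V\to O$.

**Proposition 4.2 (Realization by two branches).**

(a) *The map $T_k$ has commutator form, and $\dim V_k+\dim O_k=10(k+1)$.*

(b) *Let $T$ be a bilinear surjection of commutator form with $W_T(\varepsilon)\asymp\varepsilon^{-a}$, where $a>0$. For every $L\ge3(\dim V+\dim O)$, some two-branch regressor represents exactly $\mathcal P_L$ and has cost exponent $2a$.*

The proofs are in Appendices A and B.

## 5 Exact Cost Exponents

Theorem 4.1 and Proposition 4.2 immediately give the following examples.

**Theorem 5.1 (Costly two-branch regressors).** *For $k\ge2$ and $L\ge30(k+1)$, some two-branch regressor with polynomial features represents exactly $\mathcal P_L$ and has cost exponent $M=3\cdot2^k-4$.*

The exponent cannot grow faster than exponentially.

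**Theorem 5.2 (Universal upper bound).** *If $\Phi:\mathbb R^m\to\mathcal P_L$ is a surjective polynomial map of degree $d$, then $M\le2d^{\,m+D}$ for every $K$. In particular, a two-branch regressor that represents exactly $\mathcal P_L$ has $M\le2^{4L+5}$.*

If the degree of the parameterization is unrestricted, every exponent allowed by Proposition 3.2 occurs.

**Proposition 5.3 (General parameterizations of quadratic regression).** *For positive integers $a,b$, the map*

$$\Phi(s,t,z_1,\dots,z_b)=s+t(t+1)^2\,x+t^az_1\cdots z_b\,x^2$$

*is onto $\mathcal P_2$ and has cost exponent $2a/b$.*

Theorem 5.2 and Proposition 5.3 are proved in Appendix C.

## 6 Bayesian Consequences

Put $\kappa_n=\sqrt{\log n/n}$. The first three results hold for every polynomial parameterization with a Gaussian prior. All proofs for this section are in Appendix D.

**Theorem 6.1 (Worst-case posterior contraction).** *Let $M$ be the cost exponent on $K$.*

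(a) *If $M=0$, the posterior contracts uniformly on $K$ at rate $\kappa_n$. This applies in particular when $K$ is a single truth.*

(b) *If $M>0$, the exact rate on $K$ is $\varepsilon_n=n^{-1/(M+2)}$.*

By Proposition 5.3, the exponents $1/(M+2)$ that occur in (b) are exactly the rationals in $(0,1/2)$.

Let $\mathrm{BF}_n$ be the Bayes factor of the parameterized model against ordinary regression on $\mathcal P_L$. The latter has the same noise variance and a bounded, continuous, strictly positive prior density.

**Theorem 6.2 (Worst-case Bayes factor).** *Suppose $M>0$. There are $c,C>0$ such that, with probability tending to one uniformly in $q\in K$,*

$$\log\mathrm{BF}_n\ge-Cn^{M/(M+2)}.$$

*The truths $q_n$ in (3) can be chosen so that, with probability tending to one,*

$$\log\mathrm{BF}_n\le-cn^{M/(M+2)}.$$

Averaging over the posterior does not remove the loss.

**Proposition 6.3 (Posterior mean).** *Suppose $M>0$, and let $\bar p_n=\int p\,d\Pi_n$. There are $c,C>0$ such that, for all large $n$, some truth $q$ within distance $C\varepsilon_n$ of $K$ satisfies $\mathbb E_q\|\bar p_n-q\|\ge c\varepsilon_n$.*

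We can now state the main result.

**Theorem 6.4 (Slowest rate of a two-branch regressor).** *Consider two-branch regressors with polynomial features that represent exactly $\mathcal P_L$. Let the prior be any fixed centered nondegenerate Gaussian, and let the truth range over the unit ball.*

(a) *If $k\ge2$ and $L\ge30(k+1)$, one such regressor has exact rate*

$$\varepsilon_n=n^{-1/(3\cdot2^k-2)}.$$

*Its posterior mean has worst-case expected error at least $c\varepsilon_n$. Its least favorable log Bayes factor has order $-n\varepsilon_n^2$, in the sense of Theorem 6.2.*

(b) *Every such regressor contracts uniformly at rate $n^{-2^{-4L-6}}$.*

*For $L\ge90$, the supremum $M^*(L)$ of their cost exponents satisfies*

$$2^{L/30-1}\le M^*(L)+2\le2^{4L+6}.$$

*Thus the slowest rate is $n^{-2^{-\Theta(L)}}$.*

**Interpretation.** In (a), the routed model and polynomial regression contain the same distributions and have the same maximized likelihood on every dataset. To reach accuracy $\varepsilon$ throughout the unit ball, least squares needs a sample of order $\varepsilon^{-2}$. The routed posterior needs order $\varepsilon^{-10}$ for $k=2$, order $\varepsilon^{-22}$ for $k=3$, and so on. A fixed-truth analysis does not reveal this, by Theorem 6.1(a).

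Heavier prior tails remove the polynomial loss.

**Proposition 6.5 (Polynomial tails).** *Replace the Gaussian prior by a probability density bounded below by $c(1+\|\theta\|)^{-b}$, for some $b,c>0$. Then, for every polynomial parameterization and every $K$, the posterior contracts uniformly on $K$ at rate $\kappa_n$.*

## 7 Discussion, Limitations, and Conclusion

With a Gaussian prior, an unchanged function class gives no guarantee of a nearly parametric uniform rate. For two-branch regressors with polynomial features, the exponent of the rate can be exponentially small in the degree, and no smaller. The relevant quantity is the size of the weights needed to approximate bounded functions. Either of two conditions prevents a polynomial loss: one fixed gate spans the function class, or the prior has polynomial tails.

**Scope and limitations.** The constants $1/30$ and $4$ in Theorem 6.4 do not match. We do not determine the smallest degree at which a two-branch regressor can be slow, or the full set of exponents of such regressors. When $M=0$, we do not decide whether the logarithm in $\kappa_n$ is needed. We make no claim about generic features, sigmoid gates, or prior scales that grow with $n$.

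---

**Appendix roadmap.** Appendix A analyzes $T_k$, and Appendix B turns it into a regressor. Appendix C proves the general statements about cost exponents. Appendix D derives the Bayesian results.

We repeatedly use the fact that, for polynomials of bounded degree,

$$\|fg\|\asymp\|f\|\,\|g\|. \tag{6}$$

Indeed, $\|fg\|$ is continuous and nonzero on the product of the unit spheres.

## A The Bilinear Construction

**Lemma A.1 (Choice of factorization).** *Every nonzero $h\in\mathcal P_4$ can be written as $h=XQ$ with $X,Q\in\mathcal P_2$ so that $\tau(X)$, $\psi$ and $\chi$ are all nonzero.*

*Proof.* Call a nonzero element of $\mathcal P_2$ *traceless* if $\tau$ vanishes on it, and *excluded* if it is a multiple of $t(t-1)$ or $t(t+1)$. No element is both. We need a factorization in which $X$ is not traceless and $Q$ is not excluded.

Factor $h=h_1h_2$ over the reals, with $h_1,h_2\in\mathcal P_2$. We first arrange that the factors are not both traceless. A traceless element has the form $a(t^2-1)+bt$, so it is a product $\ell\ell'$ of two elements of $\mathcal P_1$. Moreover, $\tau(\ell\ell')$ is the inner product of the coefficient vectors of $\ell$ and $\ell'$. If $h_1=\ell_1\ell_2$ and $h_2=\ell_3\ell_4$ are both traceless, then $\ell_3,\ell_4$ form an orthogonal basis of $\mathcal P_1$. One of them, say $\ell_3$, is not orthogonal to $\ell_1$. We then use the factorization $(\ell_1\ell_3)(\ell_2\ell_4)$ instead.

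If one factor is traceless, take it as $Q$ and the other as $X$. If neither is traceless and one is not excluded, take that one as $Q$. In the remaining case both are excluded, so $h=t^2Q$ with $Q\in\mathcal P_2$ and $Q(0)\ne0$. Take $X=t^2$. □

*Proof of Theorem 4.1.* Write a target as $y=(h,b_0,(b_j,b_j',b_j'')_{j=1}^k)$. When $\gamma\ne0$, put $\xi_j=w_j/\gamma$, so that $\xi_0=1$. The last $3k$ equations of $T_k(u,v)=y$ are then equivalent to

$$\gamma z_j=b_j,\qquad\gamma z_j'=b_j\xi_{j-1}+b_j',\qquad\gamma\psi\,\xi_j=b_j\xi_{j-1}^2+b_j'\xi_{j-1}+b_j''. \tag{7}$$

*Step 1: Surjectivity.* By (7), it suffices to solve $XQ=h$ and $\zeta\chi=b_0$ with $\gamma\psi\ne0$.

If $h\ne0$, use Lemma A.1 and put $\zeta=b_0/\chi$. Then $\operatorname{Re}\gamma=\tau(X)\ne0$.

If $h=0$, take $X=0$ and $\zeta=1$, and choose $Q\in\mathcal P_2$ with

$$Q(0)=\operatorname{Re}b_0,\qquad Q(-1)=\operatorname{Im}b_0,\qquad Q(1)=1.$$

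Then $\gamma=i$, $\chi=b_0$ and $\psi\ne0$.

*Step 2: Lower bound.* Let $y_\varepsilon=(\varepsilon,0,(1,0,0)_{j=1}^k)$, whose first entry is a constant polynomial. Suppose that $y=T_k(u,v)$ satisfies $\|y-y_\varepsilon\|\le\varepsilon/2$, where $\varepsilon\le1/2$. Then

$$|X(0)Q(0)|\ge\varepsilon/2\ge|\zeta\chi|\ge|\zeta|\,|Q(0)|.$$

Hence $Q(0)\ne0$ and $|\zeta|\le|X(0)|$. It follows that $|\gamma|\lesssim\|X\|$, and (6) gives

$$|\gamma\psi|\lesssim\|X\|\|Q\|\lesssim\|XQ\|\lesssim\varepsilon.$$

Write this bound as $|\gamma\psi|\le C_0\varepsilon$.

We also have $|b_j|\ge3/4$ and $|b_j'|,|b_j''|\le1/4$. In particular $\gamma\ne0$, so (7) applies. If $4C_0\varepsilon\le1$, induction on $j$ gives

$$|\xi_j|\ge\frac{|\xi_{j-1}|^2}{4C_0\varepsilon}\ge1,\qquad\text{hence}\qquad|\xi_j|\ge(4C_0\varepsilon)^{-(2^j-1)}.$$

Therefore

$$\|u\|\|v\|\ge|w_k||z_k'|=|\xi_k|\,|\gamma z_k'|\ge\tfrac12|\xi_k||\xi_{k-1}|\gtrsim\varepsilon^{-(3\cdot2^{k-1}-2)}.$$

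The targets $y_\varepsilon$ are bounded. By bilinearity, scaling them into the unit ball changes only the constants.

*Step 3: Upper bound.* Let $\|y\|\le1$. Factor $h=XQ$ with $\|Q\|=1$ and $\|X\|\lesssim1$, taking $X=0$ if $h=0$. The linear map $Q\mapsto(\tau(Q),Q(0),Q(1))$ is injective. After exchanging $X$ and $Q$ if necessary, we therefore have

$$\|X\|,\|Q\|\lesssim1,\qquad\max\{|\tau(X)|,|\psi|\}\ge c_0$$

for a constant $c_0>0$.

Add a constant $\pm\varepsilon$ to each factor, choosing the signs so that $|\tau(X)|\ge\varepsilon$ and $|Q(0)|\ge\varepsilon$. This changes $XQ$ by $O(\varepsilon)$. Put $\zeta=b_0/\chi$. For small $\varepsilon$,

$$|\zeta|\le\varepsilon^{-1},\qquad|\gamma|\ge\varepsilon,\qquad|\psi|\ge\varepsilon,\qquad|\gamma\psi|\ge c_0\varepsilon/2.$$

Now solve (7) exactly, so that $\|T_k(u,v)-y\|\lesssim\varepsilon$. Induction gives $|\xi_j|\lesssim\varepsilon^{-(2^j-1)}$. With $E=\varepsilon^{-(2^{k-1}-1)}$, equation (7) yields

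$$|z_j|,|z_j'|\lesssim E/|\gamma|,\qquad|w_j|\lesssim E^2/|\psi|\qquad(1\le j\le k).$$

Since $E\ge\varepsilon^{-1}$ for $k\ge2$,

$$\|u\|\|v\|\lesssim\Big(\frac1\varepsilon+\frac{E^2}{|\psi|}\Big)\Big(1+\frac E{|\gamma|}\Big)\lesssim\frac1\varepsilon+\frac E{\varepsilon^2}+\frac{E^2}\varepsilon+\frac{E^3}\varepsilon\lesssim\frac{E^3}\varepsilon.$$

The last expression equals $\varepsilon^{-(3\cdot2^{k-1}-2)}$. □

## B Realization as Polynomial Regression

*Proof of Proposition 4.2(a).* Identify the factor $\mathcal P_2$ of $V_k$ with $\mathbb R^3$ by its coefficients. Identify the factor $\mathcal P_4$ of $O_k$ with $\mathbb R^5$ by evaluation at five distinct points. Under the second identification, $XQ$ is the coordinatewise product of $X$ and $Q$.

Put $\alpha_j'=w_j+w_{j-1}$ and $\alpha_j=\alpha_j'+w_{j-1}+\gamma$, and define

$$\begin{aligned}
\alpha(u)&=\big(0,\ (\alpha_j,\ \alpha_j')_j\big),\\
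\beta(u)&=\big(X,\ \zeta,\ (\alpha_j+\gamma,\ \alpha_j'+\gamma,\ w_j)_j\big),\\
Sv&=\big(Q,\ \chi,\ (z_j,\ z_j+z_j',\ \psi+z_j')_j\big).
\end{aligned}$$

The $Q$-component of $\alpha(u)\cdot v$ is zero, so the first two components of (5) are $XQ$ and $\zeta\chi$. The components of block $j$ are

$$\begin{aligned}
(\alpha_j+\gamma)z_j-\alpha_jz_j&=\gamma z_j,\\
(\alpha_j'+\gamma)(z_j+z_j')-\alpha_jz_j-\alpha_j'z_j'&=\gamma z_j'-w_{j-1}z_j,\\
w_j(\psi+z_j')-\alpha_j'z_j'&=w_j\psi-w_{j-1}z_j'.
\end{aligned}$$

These agree with (4). The real dimensions are $\dim V_k=3+4k$ and $\dim O_k=7+6k$. □

*Proof of Proposition 4.2(b).* Put $N=\dim V+\dim O$.

*Step 1: The features.* Choose a monic real polynomial $\omega$ of degree $N$ with distinct roots. Give it one real root for each factor $\mathbb R$ of $V\times O$, and one pair of nonreal conjugate roots for each factor $\mathbb C$. By the Chinese remainder theorem, there is an algebra isomorphism

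$$\mathbb R[x]/(\omega)\cong V\times O.$$

Write $[f]=(f_V,f_O)$ for the image of $f$, and set $\Lambda f=f_O-Sf_V$. The linear map $\Lambda:\mathcal P_L\to O$ is onto. Fix a linear right inverse $\Lambda^+$. Define

$$\mathcal A=\{r\in\mathcal P_N:[r]=(\alpha(u),\beta(u))\text{ for some }u\in U\},$$

$$\mathcal B=\{e\in\mathcal P_{L-N}:\Lambda e=0\}.$$

Every output $s+r\delta$ lies in $\mathcal P_L$.

For $r\in\mathcal A$, choose the corresponding $u$ to depend linearly on $r$. For $\delta\in\mathcal B$, put $v=\delta_V$, so that $[\delta]=(v,Sv)$. Then (5) gives, for every $s\in\mathcal B$,

$$\Lambda(s+r\delta)=T(u,v),\qquad\|u\|\lesssim\|r\|,\qquad\|v\|\lesssim\|\delta\|. \tag{8}$$

*Step 2: Every polynomial is represented.* Let $f\in\mathcal P_L$, and take any $(u,v)$ with $T(u,v)=\Lambda f$. Put $R=\|u\|\|v\|$. By rescaling we may assume $\|u\|\le1$ and $\|v\|=R$; if $R=0$, take $u=v=0$.

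Let $r$ be the monic polynomial of degree $N$ with $[r]=(\alpha(u),\beta(u))$. Let $\delta_0\in\mathcal P_{N-1}$ satisfy $[\delta_0]=(v,Sv)$. Euclidean division by the monic polynomial $r\omega$ gives

$$f-r\delta_0=r\omega h+s,\qquad\deg h\le L-2N,\qquad\deg s<2N\le L-N.$$

Put $\delta=\delta_0+\omega h$. Then $\delta\in\mathcal B$ and $f=s+r\delta$. Moreover, $\Lambda s=\Lambda f-T(u,v)=0$, so $s\in\mathcal B$. The regressor therefore represents exactly $\mathcal P_L$.

The coefficients of $r\omega$ are uniformly bounded, so division by it is a uniformly bounded operation on $\mathcal P_L$. The parameter just constructed thus satisfies

$$\|\theta\|\lesssim1+\|f\|+R. \tag{9}$$

*Step 3: Upper bound on the cost.* Let $\|q\|\le1$. Since $\Lambda q$ is bounded, there is $(u,v)$ with $\|T(u,v)-\Lambda q\|\le\varepsilon$ and $\|u\|\|v\|\lesssim\varepsilon^{-a}$. Apply Step 2 to

$$f=q+\Lambda^+\big(T(u,v)-\Lambda q\big).$$

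Then $\|f-q\|\lesssim\varepsilon$, and (9) gives $\|\theta\|^2\lesssim\varepsilon^{-2a}$.

*Step 4: Lower bound on the cost.* The image of the unit ball under $\Lambda$ contains a ball centered at zero. By homogeneity, for each small $\varepsilon$ there is therefore a $q$ with $\|q\|\le1$ such that

$$\|T(u,v)-\Lambda q\|\le\|\Lambda\|\varepsilon\quad\Longrightarrow\quad\|u\|\|v\|\gtrsim\varepsilon^{-a}.$$

Suppose that $\|s+r\delta-q\|\le\varepsilon$. By (8) and (6),

$$\|r\delta\|\gtrsim\|r\|\|\delta\|\gtrsim\varepsilon^{-a}.$$

Since $\|s+r\delta\|\le2$, it follows that $\|s\|\gtrsim\varepsilon^{-a}$ for small $\varepsilon$. Hence $\|\theta\|^2\gtrsim\varepsilon^{-2a}$. □

## C General Cost Exponents

The degree of a complex algebraic set is the sum of the degrees of its irreducible components. We use three facts from Heintz (1983):

1. The common zero set of polynomials of degrees at most $d_1,\dots,d_j$, all $d_i\ge1$, has degree at most $d_1\cdots d_j$.
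2. The Zariski closure of a linear image has degree at most that of the original set.
3. A proper algebraic subset of degree $B$ lies in the zero set of a nonzero polynomial of degree at most $B$.

*Proof of Theorem 5.2.* Identify $\mathcal P_L$ with $\mathbb R^D$, and let $J_\Phi$ be the Jacobian of $\Phi$.

*Step 1: An equation for the minimal norm.* Consider the complex solutions $(\theta,\lambda,p,z)$ of

$$\theta=J_\Phi(\theta)^\top\lambda,\qquad p=\Phi(\theta),\qquad z=\theta^\top\theta. \tag{10}$$

They form an algebraic set of degree at most $B=2d^{\,m+D}$. At each solution, $(p,z)$ is a critical value of the complex polynomial map $\theta\mapsto(\Phi(\theta),\theta^\top\theta)$. By the algebraic Sard theorem, these values lie in a proper algebraic subset of $\mathbb C^{D+1}$. Facts 2 and 3 give a nonzero polynomial $F(p,z)$ of degree at most $B$ that vanishes at all solutions.

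Let $p\in\mathbb R^D$ be a regular value of the real map $\Phi$. Such values are dense by Sard's theorem. The fiber over $p$ is nonempty and closed, so it has a point of minimal squared norm $z(p)$. The Lagrange multiplier rule gives a solution of (10) at this point. Thus $F(p,z(p))=0$.

The polynomial $F$ must involve $z$, since otherwise it would vanish on a dense subset of $\mathbb R^D$. Let $H(p)$ be its leading coefficient in $z$. For regular values in a bounded set, Cauchy's bound on roots gives

$$z(p)\le1+C/|H(p)|\qquad\text{whenever }H(p)\ne0. \tag{11}$$

*Step 2: Moving away from the zeros of $H$.* The top-degree part of $y\mapsto H(q+\varepsilon y)$ is $\varepsilon^{\deg H}$ times that of $H$. By equivalence of norms on polynomials of bounded degree,

$$\sup_{\|p-q\|\le\varepsilon}|H(p)|\ge c\,\varepsilon^{\deg H}\ge c\,\varepsilon^B\qquad(0<\varepsilon\le1),$$

where $c>0$ does not depend on $q$. By density, some regular value in this ball has $|H(p)|\ge c\varepsilon^B/2$. Now (11) gives $W_K(\varepsilon)\lesssim\varepsilon^{-B}$, so $M\le B$.

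*Step 3: Two branches.* Here $d\le2$. The image of $\Phi$ contains $\mathcal B$, and it contains $\mathcal Ae$ for any nonzero $e\in\mathcal B$. Hence $\dim\mathcal A,\dim\mathcal B\le D$ and $m\le3D$. This gives $M\le2^{4D+1}=2^{4L+5}$. □

*Proof of Proposition 5.3.* Write the target as $p_0+p_1x+p_2x^2$. If $p_1\le0$, the equation $t(t+1)^2=p_1$ has a solution $t\le-1$. If $p_1>0$, it has exactly one real solution. That solution is positive, and $t\asymp p_1$ for bounded $p_1$. A nonzero solution therefore always exists, which proves surjectivity.

For a bounded target, move $p_1$ by at most $\varepsilon$ so that it lies outside $(0,\varepsilon)$. We can then take $\varepsilon\lesssim|t|\lesssim1$ and $|z_i|\lesssim\varepsilon^{-a/b}$. This gives $M\le2a/b$.

For the reverse bound, take $q=C\varepsilon x+cx^2$, with $C$ large and $c>0$ small. For small $\varepsilon$, any parameter whose output is within $\varepsilon$ of $q$ has $0<t\lesssim\varepsilon$ and $|t^az_1\cdots z_b|\ge c/2$. Hence $\max_i|z_i|\gtrsim\varepsilon^{-a/b}$. □

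## D Contraction and Bayes-Factor Asymptotics

After a linear change of parameters, the prior is $\mathcal N(0,I_m)$. Let $\nu$ be its pushforward under $\Phi$, and let $B(q,\varepsilon)$ denote a closed ball in $\mathcal P_L$.

Work in an orthonormal basis of $\mathcal P_L$. Let $G_n$ be the empirical Gram matrix and $\Delta_n$ the error of least squares. Both depend only on $(x_i,\eta_i)_{i\le n}$, so all truths can be treated on one probability space. The likelihood divided by its maximum is

$$\ell_n(p;q)=\exp\Big(-\frac n{2\sigma^2}(p-q-\Delta_n)^\top G_n(p-q-\Delta_n)\Big)\le1.$$

Put $I_n(q)=\int\ell_n(p;q)\,\nu(dp)$, so that $\Pi_n(dp)=\ell_n(p;q)\,\nu(dp)/I_n(q)$.

We have $G_n\to I_D$ almost surely. Given the design, $\Delta_n\sim\mathcal N(0,\sigma^2G_n^{-1}/n)$. Hence the event

$$\Omega_n=\big\{\tfrac12I_D\preceq G_n\preceq2I_D,\ \ \|\Delta_n\|\le\kappa_n\big\}$$

does not depend on $q$ and has probability tending to one.

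**Lemma D.1 (Lower bound on the normalizer).** *Let $n\ge3$ and $\kappa_n\le\varepsilon\le1/2$. If $\|\Phi(\theta_0)-q\|\le\varepsilon$, then on $\Omega_n$,*

$$\log I_n(q)\ge-C\big(\|\theta_0\|^2+n\varepsilon^2\big).$$

*Proof.* On the unit ball around $\theta_0$, the Lipschitz constant of $\Phi$ is at most $C(1+\|\theta_0\|)^{d-1}$. The parameter ball around $\theta_0$ of radius $\varrho=c\varepsilon(1+\|\theta_0\|)^{1-d}$ therefore maps into $B(q,2\varepsilon)$. Its Gaussian mass is at least

$$c\varrho^m e^{-(\|\theta_0\|+1)^2/2}\ge\exp\big(-C\|\theta_0\|^2-C\log(1/\varepsilon)\big).$$

On $\Omega_n$, we have $\ell_n\ge\exp(-9n\varepsilon^2/\sigma^2)$ throughout $B(q,2\varepsilon)$. Finally, $\log(1/\varepsilon)\le\log n\le n\varepsilon^2$. □

*Proof of Theorem 6.1.* Set $\varepsilon_n=\kappa_n$ if $M=0$, and $\varepsilon_n=n^{-1/(M+2)}$ otherwise. In both cases $W_K(\varepsilon_n)\lesssim n\varepsilon_n^2$. For large $n$, Lemma D.1 gives

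$$\inf_{q\in K}I_n(q)\ge e^{-C_1n\varepsilon_n^2}\qquad\text{on }\Omega_n. \tag{12}$$

Outside $B(q,C\varepsilon_n)$, we have $\ell_n\le\exp(-(C-1)^2n\varepsilon_n^2/(4\sigma^2))$ on $\Omega_n$. Dividing by (12) and taking $C$ large proves (2). A single truth has $M=0$ by surjectivity.

Now let $M>0$, so that $\varepsilon_n^{-M}=n\varepsilon_n^2$. For fixed $c>0$ and large $n$, choose $q_n\in K$ such that every $\theta$ with $\Phi(\theta)\in B(q_n,c\varepsilon_n)$ satisfies

$$\|\theta\|^2\ge\tfrac12W_K(c\varepsilon_n)\ge c_0c^{-M}n\varepsilon_n^2.$$

Here $c_0>0$ does not depend on $c$. The Gaussian tail bound $\mathbb P(\|\theta\|^2\ge z)\le2^{m/2}e^{-z/4}$ shows that, for $c$ small enough,

$$\nu\big(B(q_n,c\varepsilon_n)\big)\le2^{m/2}e^{-(C_1+1)n\varepsilon_n^2}. \tag{13}$$

Since $\ell_n\le1$, equations (12) and (13) imply (3). □

*Proof of Theorem 6.2.* Let $I_n^0(q)$ be the corresponding normalizer for ordinary regression. Its prior density is bounded above, and bounded below on compact sets. Hence $I_n^0(q)\asymp n^{-D/2}$ on $\Omega_n$, uniformly in $q\in K$, and

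$$\log\mathrm{BF}_n=\log I_n(q)+O(\log n).$$

The lower bound follows from (12), because $n\varepsilon_n^2=n^{M/(M+2)}$.

For the upper bound, use the truths $q_n$ above. For large $n$ we have $\kappa_n\le c\varepsilon_n/2$. On $\Omega_n$, it follows that $\ell_n\le\exp(-c^2n\varepsilon_n^2/(16\sigma^2))$ outside $B(q_n,c\varepsilon_n)$. Together with (13), this gives

$$\log I_n(q_n)\le-c_1n\varepsilon_n^2\qquad\text{on }\Omega_n \tag{14}$$

for some $c_1>0$ and all large $n$. □

*Proof of Proposition 6.3.* For a constant $A$, choose $q_n'=\Phi(\theta_n')$ such that

$$\|q_n'-q_n\|\le A\varepsilon_n,\qquad\|\theta_n'\|^2\le W_K(A\varepsilon_n)\le CA^{-M}n\varepsilon_n^2.$$

Apply Lemma D.1 at $q_n'$ with $\varepsilon=\kappa_n$. For $A$ large enough and all large $n$, it gives $\log I_n(q_n')\ge-c_1n\varepsilon_n^2/2$ on $\Omega_n$. By (14),

$$\log I_n(q_n')-\log I_n(q_n)\ge\tfrac12c_1n\varepsilon_n^2\qquad\text{on }\Omega_n.$$

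Write $\bar p_n(q)$ for the posterior mean when the truth is $q$. Differentiating under the integral gives the standard identity (Brown, 1971)

$$\nabla\log I_n(q)=\frac n{\sigma^2}G_n\big(\bar p_n(q)-q-\Delta_n\big).$$

Integrate this identity along the deterministic segment $q^{(t)}=(1-t)q_n+tq_n'$. On $\Omega_n$, we obtain

$$\int_0^1\big\|\bar p_n(q^{(t)})-q^{(t)}\big\|\,dt\ge\frac{c_1\sigma^2}{4A}\,\varepsilon_n-\kappa_n.$$

Take expectations and use $\kappa_n=o(\varepsilon_n)$. Some point of the segment then has expected error at least a constant times $\varepsilon_n$. The whole segment lies within $A\varepsilon_n$ of $K$. □

*Proof of Theorem 6.4.* The regressor of Theorem 5.1 has $M+2=3\cdot2^k-2$. Theorems 6.1 and 6.2 give its rate and its Bayes factor. For the posterior mean, apply Proposition 6.3 to the ball of radius $1/2$, which has the same cost exponent. The resulting truths lie in the unit ball for large $n$. This proves (a).

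Theorem 5.2 gives $M+2\le2^{4L+6}$, and Theorem 6.1 then gives (b). Finally, for $L\ge90$, take $k=\lfloor L/30\rfloor-1\ge2$ in (a). Then $M+2\ge2^{k+1}\ge2^{L/30-1}$. □

*Proof of Proposition 6.5.* By Proposition 3.2, every $q\in K$ has a parameter $\theta_0$ with $\|\Phi(\theta_0)-q\|\le\kappa_n$ and $\|\theta_0\|\le n^C$ for large $n$. The parameter ball in the proof of Lemma D.1 now has prior mass at least $n^{-C'}$. Hence (12) holds with $\varepsilon_n=\kappa_n$, and (2) follows as in the proof of Theorem 6.1. □
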